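# Back to the Clean Sample: A Short Proof of Robust Generalization with Transduction and Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Palumbo et al. proved that a learner combining transduction and rejection has robust test error at most $(\mathrm{VC}(\mathcal H)\log(2n)+\log(1/\delta))/n$. Their proof splits each perturbation into two halves and reduces to a theorem on transductive robust learning. We give a direct proof, consisting of one pointwise identity and one first-moment count on the clean sample. Its only tool is Sauer's lemma, whose short proof we include. The bound keeps its exact constants and holds under weaker assumptions.

## 1 Introduction

Classifiers that are accurate on clean data can fail under small adversarial perturbations. Two relaxations of the learning problem address this. Transduction shows the learner the unlabeled test inputs in advance [MHS21], and rejection lets it abstain on inputs that have been perturbed [Tra21].

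Palumbo et al. [PGW+22] analyzed the two together. Their main result, Theorem 2, gives an error bound linear in the VC dimension. Its proof introduces intermediate perturbations, applies the guarantee of [MHS21] to them, transfers that guarantee by an argument adapted from [Tra21], and then eliminates the intermediate points. Appendix A discusses this and other related work.

This work shows that the detour can be removed. Each classifier in the theorem has a robust test error *equal* to the clean test error of a hypothesis that fits the clean training data. It therefore suffices to count ordinary sets of mistakes.

## 2 Summary of Results

**Preliminary.** Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be a hypothesis class and $\mathcal D$ a distribution on $\mathcal X\times\{\pm1\}$. A perturbation set $\mathcal U$ assigns to each input $x$ a set $\mathcal U(x)\subseteq\mathcal X$ containing $x$. Write $\mathcal U^{-1}(z)=\{x:z\in\mathcal U(x)\}$, and write $\mathcal U^{1/2}$ for a perturbation set whose composition with itself is $\mathcal U$. The optimal robust risk and the optimal clean risk are

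$$\mathrm{OPT}_{\mathcal U}=\inf_{h\in\mathcal H}\Pr_{\mathcal D}[\exists z\in\mathcal U(x):h(z)\ne y],\qquad \mathrm{OPT}=\inf_{h\in\mathcal H}\Pr_{\mathcal D}[h(x)\ne y].$$

A training sample $(\boldsymbol x,\boldsymbol y)$ and a test sample $(\tilde{\boldsymbol x},\tilde{\boldsymbol y})$ are drawn independently from $\mathcal D^n$. The adversary replaces their inputs, coordinate by coordinate, with $\boldsymbol z\in\mathcal U(\boldsymbol x)$ and $\tilde{\boldsymbol z}\in\mathcal U(\tilde{\boldsymbol x})$. A selective classifier $\hat h:\mathcal X\to\{\pm1,\perp\}$ pays for each wrong label and for each rejection ($\perp$) of an unperturbed input:

$$\mathrm{err}^{\mathrm{rej}}_{\tilde{\boldsymbol x},\tilde{\boldsymbol z},\tilde{\boldsymbol y}}(\hat h)=\frac1n\sum_{i=1}^n\mathbb 1\Big\{\hat h(\tilde z_i)=-\tilde y_i\ \vee\ \big(\hat h(\tilde z_i)=\perp\ \wedge\ \tilde z_i=\tilde x_i\big)\Big\}.$$

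Logarithms are base 2, as in [PGW+22, Appendix F]. We make the usual assumption that the events considered are measurable.

**Main Results.** We prove [PGW+22, Theorem 2] without using any result on robust learning. Table 1 compares the two proofs. Appendix C shows that the same argument handles unequal sample sizes and also gives the sharper Theorem 5 of that paper.

| Task | Earlier proof [PGW+22, MHS21] | This proof |
|---|---|---|
| Handling perturbations | Intermediate points, an intersection of hypothesis sets, and a lemma identifying that intersection | Identity (3) |
| Handling rejection | Comparison with the error at the intermediate points | The same identity |
| Generalization | A transductive robust learning theorem, proved with robust labelings, a Sauer lemma for them, and a random permutation | Sauer's lemma and the sums (4) and (5) |

Table 1: Ingredients of the two proofs.

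## 3 Theoretical Analysis

This section states the theorem. Its complete proof is in Appendix B.

**Transduction + Rejection.** The learner first selects a hypothesis from the following set, due to [MHS21]:

$$\Delta^{\mathcal U}_{\mathcal H}(\boldsymbol z,\boldsymbol y,\tilde{\boldsymbol z})=\big\{h\in\mathcal H:\ h\equiv y_i\text{ on }\mathcal U^{-1}(z_i)\text{ and }h\equiv h(\tilde z_i)\text{ on }\mathcal U^{-1}(\tilde z_i)\text{ for all }i\big\}.\tag{1}$$

It then applies Tramèr's transformation [Tra21] for a perturbation set $\mathcal V$:

$$F_{\mathcal V}(h)(z)=\begin{cases}h(z)&\text{if }h\equiv h(z)\text{ on }\mathcal V^{-1}(z),\\ \perp&\text{otherwise.}\end{cases}\tag{2}$$

**Theorem 1.** *Let $n\ge1$, $\delta>0$ and $d=\mathrm{VC}(\mathcal H)$. Suppose that $\mathcal V(x)\subseteq\mathcal U(x)$ for all $x$, and that $\mathrm{OPT}=0$. Then, with $\epsilon=\frac{d\log(2n)+\log(1/\delta)}{n}$,*

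$$\Pr_{\substack{(\boldsymbol x,\boldsymbol y)\sim\mathcal D^n\\(\tilde{\boldsymbol x},\tilde{\boldsymbol y})\sim\mathcal D^n}}\Big[\forall\boldsymbol z\in\mathcal U(\boldsymbol x),\ \forall\tilde{\boldsymbol z}\in\mathcal U(\tilde{\boldsymbol x}),\ \forall\hat h\in F_{\mathcal V}\big(\Delta^{\mathcal U}_{\mathcal H}(\boldsymbol z,\boldsymbol y,\tilde{\boldsymbol z})\big):\ \mathrm{err}^{\mathrm{rej}}_{\tilde{\boldsymbol x},\tilde{\boldsymbol z},\tilde{\boldsymbol y}}(\hat h)\le\epsilon\Big]\ge1-\delta.$$

Theorem 2 of [PGW+22] has this conclusion for $\mathcal V=\mathcal U^{1/2}$, assuming $\mathcal U=\mathcal U^{-1}$ and $\mathrm{OPT}_{\mathcal U}=0$. It is a special case of Theorem 1: every input is a perturbation of itself, so $\mathcal U^{1/2}(x)\subseteq\mathcal U(x)$ and $\mathrm{OPT}\le\mathrm{OPT}_{\mathcal U}$. Thus the bound needs neither symmetry of $\mathcal U$, nor a square root of $\mathcal U$, nor robust realizability.

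## References

[BEHW89] Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

[GKKM20] Shafi Goldwasser, Adam Tauman Kalai, Yael Tauman Kalai, and Omar Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. In *NeurIPS*, 2020.

[HS26] Steve Hanneke and Amirreza Shaeiri. Adversarially robust PAC learning with optimal VC rates. *arXiv:2609.24260*, 2026.

[MHS21] Omar Montasser, Steve Hanneke, and Nathan Srebro. Transductive robust learning guarantees. *arXiv:2110.10602*, 2021.

[Mon26] Omar Montasser. Bagging robustly learns VC classes with linear sample complexity. *arXiv:2608.13514*, 2026.

[PGW+22] Nils Palumbo, Yang Guo, Xi Wu, Jiefeng Chen, Yingyu Liang, and Somesh Jha. Best of both worlds: Towards adversarial robustness with transduction and rejection. In *ML Safety Workshop, NeurIPS*, 2022.

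[PGW+24] Nils Palumbo, Yang Guo, Xi Wu, Jiefeng Chen, Yingyu Liang, and Somesh Jha. Two heads are actually better than one: Towards better adversarial robustness via transduction and rejection. In *ICML*, 2024. arXiv:2305.17528.

[Sau72] Norbert Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

[She72] Saharon Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41:247–261, 1972.

[Smo97] Roman Smolensky. Well-known bound for the VC-dimension made easy. *Computational Complexity*, 6:299–300, 1997.

[Tra21] Florian Tramèr. Detecting adversarial examples is (nearly) as hard as classifying them. *arXiv:2107.11630*, 2021.

[VC71] Vladimir Vapnik and Alexey Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

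# Supplementary Material

## A Related Work

Transduction and rejection were combined in [GKKM20] for arbitrary test inputs, and in [PGW+22] for bounded perturbations. The later version [PGW+24] divides perturbations into thirds and again reduces to [MHS21]. We know of no other proof of these bounded-perturbation guarantees. More recently, [Mon26, HS26] obtained rates linear in the VC dimension with neither transduction nor rejection. Their theorems concern particular voting learners trained on clean data, whereas Theorem 1 concerns every member of (1), with both samples perturbed.

The closest argument to ours is the proof of [MHS21, Theorem 1]. From it we take the observation that a member of (1) labels clean and perturbed inputs alike. That theorem assumes $\mathrm{OPT}_{\mathcal U^{-1}\mathcal U}=0$, so it cannot be quoted here at the full budget. The fact that the test inputs are never rejected already appears inside the proof of [PGW+22, Theorem 5], where it is used to reach the intermediate points. Our simplification is to apply both observations at once, at the full budget, before any probability is estimated.

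The count that follows rests on the classical double-sample principle [VC71, BEHW89], which [MHS21] also uses; a related count of error patterns appears in [HS26]. We write it as a first-moment calculation, which avoids conditioning on the sample and permuting it. Lemma 1 is due to [VC71, Sau72, She72], and the proof we give is Smolensky's [Smo97].

## B Proof Details

*Proof of Theorem 1.* We may assume $\delta<1$ and $d<\infty$, as the claim is otherwise trivial. In particular, $\epsilon>0$. Put $(x_{n+i},y_{n+i})=(\tilde x_i,\tilde y_i)$, so that $T=\{n+1,\dots,2n\}$ indexes the test sample. Define the clean mistake sets

$$M(h)=\{i\in[2n]:h(x_i)\ne y_i\},\qquad\mathcal M=\{M(h):h\in\mathcal H\}.$$

**Removing the adversary.** Take any $\boldsymbol z\in\mathcal U(\boldsymbol x)$, $\tilde{\boldsymbol z}\in\mathcal U(\tilde{\boldsymbol x})$ and $h\in\Delta^{\mathcal U}_{\mathcal H}(\boldsymbol z,\boldsymbol y,\tilde{\boldsymbol z})$. For $i\le n$ we have $x_i\in\mathcal U^{-1}(z_i)$, so $h(x_i)=y_i$. Thus $M(h)\subseteq T$. Also, $h$ equals $h(\tilde z_i)$ throughout $\mathcal U^{-1}(\tilde z_i)$, which contains both the set $\mathcal V^{-1}(\tilde z_i)$ and the point $\tilde x_i$. Hence

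$$F_{\mathcal V}(h)(\tilde z_i)=h(\tilde z_i)=h(\tilde x_i),\tag{3}$$

and the error of $F_{\mathcal V}(h)$ is exactly $|M(h)|/n$. So the guarantee can fail only if some subset of $T$ with more than $\epsilon n$ elements belongs to $\mathcal M$.

**Counting.** The $2n$ examples are i.i.d., so for a fixed $A\subseteq[2n]$ the probability $\Pr[A\in\mathcal M]$ depends only on $k=|A|$. Call it $p_k$. Since $p_0\ge\Pr_{\mathcal D}[h(x)=y]^{2n}$ for every $h\in\mathcal H$, the assumption $\mathrm{OPT}=0$ gives $p_0=1$. The members of $\mathcal M$ correspond one-to-one to the labelings of $x_1,\dots,x_{2n}$ by $\mathcal H$, so Sauer's lemma (Lemma 1 below) gives

$$\sum_{k\ge1}\binom{2n}{k}p_k=\mathbb E|\mathcal M|-1\le\sum_{j=1}^{d}\binom{2n}{j}\le(2n)^d.\tag{4}$$

The last step holds because each nonempty set of size at most $d$ is the set of entries of a $d$-tuple.

Finally, $2^k\binom nk\le\binom{2n}k$, since choosing $k$ of $n$ disjoint pairs and one element from each produces distinct $k$-sets. A union bound over subsets of $T$ now gives

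$$\Pr[\text{failure}]\le\sum_{k>\epsilon n}\binom nk p_k\le2^{-\epsilon n}\sum_{k\ge1}\binom{2n}kp_k\le2^{-\epsilon n}(2n)^d=\delta.\qquad\square\tag{5}$$

**Lemma 1 (Sauer's Lemma).** *Let $B\subseteq\{\pm1\}^N$. Suppose that on every set $S$ of more than $d$ coordinates, some pattern $b\in\{\pm1\}^S$ is not the restriction of a member of $B$. Then $|B|\le\sum_{j=0}^d\binom Nj$. In particular, this bounds the number of labelings of any $N$ inputs by a class of VC dimension $d$.*

*Proof.* The real functions of $v\in B$ form a space of dimension $|B|$, spanned by the monomials $\prod_{i\in S}v_i$ for $S\subseteq[N]$. If $|S|>d$ and $b$ is a missing pattern on $S$, then $\prod_{i\in S}(v_i+b_i)$ vanishes on $B$. Expanding this product expresses $\prod_{i\in S}v_i$ through monomials of lower degree. By induction on the degree, the monomials of degree at most $d$ already span the space. $\square$

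**Remark:** Like the original theorem, Theorem 1 bounds the error of every member of (1) and does not assert that a member exists, a distinction noted in [PGW+24]. The set can be empty even when $\mathrm{OPT}_{\mathcal U}=0$. For example, take thresholds on $\mathbb R$, let $\mathcal U(x)=[x-1,x+1]$, and let $\mathcal D$ be uniform on $(-\frac32,-1)$ and $(\frac32,+1)$. If training inputs of opposite labels are moved to $-\frac12$ and $\frac12$, then (1) demands both labels at $0$.

## C Extensions

Neither extension is needed for Theorem 1.

**Unbalanced Data.** With $m$ test examples, use $n+m$ in place of $2n$, so that $|T|=m$. For $k\le m$,

$$\binom mk\Big/\binom{n+m}k=\prod_{j=0}^{k-1}\frac{m-j}{n+m-j}\le\Big(1+\frac nm\Big)^{-k}.$$

The calculation (5) then bounds the failure probability by $(1+n/m)^{-\epsilon m}(n+m)^d$. So Theorem 1 holds with

$$\epsilon=\frac{d\log(n+m)+\log(1/\delta)}{m\log(1+n/m)}.$$

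**Relaxed Robust Shattering Dimension Bound.** Call $h$ *stable* at $x$ if it is constant on $\mathcal U^{-1}(w)$ for some $w\in\mathcal U(x)$. The dimension $r=\mathrm{rdim}_{\mathcal U^{-1}}(\mathcal H)$ of [MHS21] is the largest size of a set on which every labeling is attained by some $h\in\mathcal H$ that is stable at all of its points. Write $\mathcal U^{-1}\mathcal U(x)=\bigcup_{w\in\mathcal U(x)}\mathcal U^{-1}(w)$.

**Theorem 2** ([PGW+22, Theorem 5])**.** *Suppose $\mathrm{OPT}_{\mathcal U^{-1}\mathcal U}=0$. With probability at least $1-\delta$, for all $\boldsymbol w\in\mathcal U(\boldsymbol x)$, $\tilde{\boldsymbol w}\in\mathcal U(\tilde{\boldsymbol x})$, $\boldsymbol z\in\mathcal U(\boldsymbol w)$, $\tilde{\boldsymbol z}\in\mathcal U(\tilde{\boldsymbol w})$ and $h\in\Delta^{\mathcal U}_{\mathcal H}(\boldsymbol w,\boldsymbol y,\tilde{\boldsymbol w})\cap\Delta^{\mathcal U}_{\mathcal H}(\boldsymbol z,\boldsymbol y,\tilde{\boldsymbol z})$,*

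$$\mathrm{err}^{\mathrm{rej}}_{\tilde{\boldsymbol x},\tilde{\boldsymbol z},\tilde{\boldsymbol y}}(F_{\mathcal U}(h))\le\frac{r\log(2n)+\log(1/\delta)}{n}.$$

*Proof.* Such an $h$ is stable at all $2n$ clean inputs, as witnessed by $\boldsymbol w$ and $\tilde{\boldsymbol w}$. As before, $M(h)\subseteq T$, and (3) becomes $F_{\mathcal U}(h)(\tilde z_i)=h(\tilde z_i)=h(\tilde w_i)=h(\tilde x_i)$.

Now form $\mathcal M$ using only the hypotheses that are stable at all clean inputs. This condition is symmetric in the examples, so $p_k$ is still well defined. A hypothesis equal to $y_i$ on $\mathcal U^{-1}\mathcal U(x_i)$ is correct and stable at $x_i$, so $\mathrm{OPT}_{\mathcal U^{-1}\mathcal U}=0$ gives $p_0=1$. Lemma 1 applies with $r$ in place of $d$, and (4) and (5) complete the proof. $\square$
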